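# EXAMPLES OF ARBITRARILY SLOW FINITE ELEMENT CONVERGENCE IN THE DISTRIBUTED CONTROL OF STEADY NAVIER–STOKES FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas, Mateos, and Raymond proved error estimates of order $h^2$ for box-constrained control of the stationary Navier–Stokes equations, at solutions that are nonsingular and satisfy a second order sufficient condition. We show that no rate survives if either hypothesis is removed, even at a unique global solution with smooth control, state, and adjoint state. We use Taylor–Hood elements on quasi-uniform straight-sided meshes inscribed in a smooth uniformly convex domain of dimension two or three. Given any function $\eta(h)\to0$, we construct two problems whose discrete solutions converge with a control error of at least $\eta(h)$. In the first, the second order condition holds, the state is singular, and the bound holds for all small $h$. In the second, every admissible control has a unique and nonsingular state, the control is not discretized, and the bound holds along a sequence of mesh sizes.

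**Key words.** optimal control, stationary Navier–Stokes equations, finite elements, lower bounds, singular solutions

**AMS subject classifications.** 65N30, 65N15, 49M25, 35Q30

## 1. Introduction.

This paper asks what remains of the error estimates of Casas, Mateos, and Raymond [5] when one of their two main hypotheses is dropped. The problem is

$$(\mathrm P)\qquad \inf\{F(u,y)\mid u\in U_{ad},\ (u,y)\text{ solves }(1.1)\},\qquad F(u,y)=\frac12\int_\Omega|y-y_d|^2+\frac N2\int_\omega|u|^2,$$

$$(1.1)\qquad -\nu\Delta y+(y\cdot\nabla)y+\nabla p=f+\chi_\omega Mu,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.$$

Here $\omega\subset\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, $M$ is a Lipschitz matrix field, and

$$U_{ad}=\{u\in L^2(\omega;\mathbb R^d)\mid 0\le u_j\le\beta,\ 1\le j\le d\}.$$

The discrete problem $(\mathrm P_h)$ uses a finite element version of (1.1) and a control set $U_{ad,h}\subset U_{ad}$. Given a solution $(\bar u,\bar y)$ of (P), we write $(\mathrm P_h^R)$ for $(\mathrm P_h)$ restricted to states with $\|y_h-\bar y\|_{H^1}\le R$.

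The first hypothesis in [5] is that $\bar y$ is *nonsingular*, meaning that the linearization of (1.1) at $\bar y$ is invertible. The second is that, with $\bar\Phi$ the adjoint state in the qualified first order conditions,

$$(1.2)\qquad \int_\Omega\big(|z|^2-2(z\cdot\nabla)z\cdot\bar\Phi\big)+N\int_\omega|v|^2>0$$

for all nonzero solutions $(v,z)$ of the linearized equation with $v$ in the critical cone. Under both, $\|\bar u_h-\bar u\|_{L^2}$ is $O(h^2)$ for the variational discretization $U_{ad,h}=U_{ad}$ of [11], and $O(h)$ for piecewise constant controls [5, Theorem 4.18].

Each hypothesis gives something on its own. Condition (1.2) implies quadratic growth even at a singular state [5, Theorem 3.8]. A nonsingular strict local solution is a limit of discrete local solutions even without (1.2) [5, Theorem 4.11]. Since both the cost and the equation are quadratic, one might expect a reduced order of convergence in these two situations. We prove that there is none. Let $\eta(h)>0$ tend to zero as slowly as we please.

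In our first example, $f$ and $y_d$ are smooth, $M(x)$ is orthogonal, and the unique global solution satisfies (1.2) in every direction. Its state is singular. The solutions of $(\mathrm P_h^R)$ converge to it, with or without discretization of the controls, but

$$(1.3)\qquad \|\bar u_h-\bar u\|_{L^2}\ge\eta(h)\quad\text{for all small }h$$

(see Theorem 4.4). This bound holds for every feasible point of $(\mathrm P_h^R)$.

In our second example, $M=I$, $f$ is bounded, $y_d$ is smooth, and (1.1) has a unique, nonsingular solution for every admissible control. The global solution is unique and the variational discretization converges to it, but

$$(1.4)\qquad \|\bar u_{h_n}-\bar u\|_{L^2}\ge\eta(h_n)\quad\text{for a sequence }h_n\to0$$

(see Theorem 5.3).

Both results hold for arbitrary $\nu,N>0$, in every smooth uniformly convex domain, and for every family of Taylor–Hood spaces satisfying the assumptions of section 2. The set $\omega$ is a small cube. The proofs use the $O(h^2)$ error caused by straight-sided meshes, so polygonal domains and isoparametric elements are not covered.

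Let us compare these results with the literature. The later error estimates known to us keep hypotheses of the same kind as [5]. Fuica and Otárola [8] use second order conditions for pointwise tracking. Fuica and Jork [7] treat $N=0$ under nonsingularity and a growth condition of finite order. Vexler [13] obtains no-gap optimality conditions at singular states of semilinear equations when the control constraints are inactive on a set of positive measure. In our first example the constraints are active everywhere.

On the negative side, Wachsmuth [14] gives an abstract problem that satisfies a second order sufficient condition and whose perturbations have no local solutions. Babuška and Osborn [2] obtain arbitrarily slow finite element convergence from rough coefficients, whereas our solutions are smooth. We know of no earlier bound like (1.3) or (1.4) for (P). Note that (1.4) has no finite dimensional analogue: by the Łojasiewicz inequality, a strict minimizer of an analytic function on a box in $\mathbb R^n$ has growth of finite order.

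The first example needs a turning point of (1.1) in the given domain, with a sign condition on the wall shear. Singular solutions are hard to exhibit; see [1] for a computer-assisted example with Navier boundary conditions. We construct ours in section 3 from rapidly oscillating flows. The mechanism is the anisotropic kinetic alpha effect of Frisch, She, and Sulem [6], which we justify with correctors as in [3]. The displacement of turning points under discretization goes back to Brezzi, Rappaz, and Raviart [4], and the effect of an inscribed polygon to Strang and Berger [12]. The two examples are built in sections 4 and 5. Section 5 is independent of sections 3 and 4.

## 2. Assumptions and preliminary results.

The domain $\Omega$ is bounded, convex, and of class $C^\infty$, and $\Gamma$ has positive principal curvatures. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and product, and $\|\cdot\|_s$ for the $H^s$ norm. Functions on $\omega$ are extended by zero. We set

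$$H=H^1_0(\Omega;\mathbb R^d),\quad V=\{y\in H\mid\operatorname{div}y=0\},\quad B(y)=(y\cdot\nabla)y,\quad a\odot b=a\otimes b+b\otimes a.$$

The symmetric part of $\nabla\psi$ is $D\psi$, and $P_k$ is the orthogonal projection onto the hyperplane normal to $k$.

Let $S:H^{-1}\to V$ be the solution operator of the Stokes problem with viscosity $\nu$. A *Stokes flow* is a solution of the Stokes system with zero force. We use the global and local $W^{k,p}$ estimates for this system [9, Chapter IV], and the interior analyticity of solutions with analytic force. Integration by parts and Sobolev's inequality give

$$(2.1)\qquad \langle B(y),\psi\rangle=-\int_\Omega y\cdot D\psi\,y\qquad(y,\psi\in V),$$

$$(2.2)\qquad \|B(y+e)-B(y)\|_{-1}\le C\big(\|y\|_2\|e\|+\|e\|_1^2\big)\qquad(y\in V\cap H^2,\ e\in H).$$

We fix a family of conforming simplicial meshes of polytopes $\Omega_h\subset\Omega$. The discrete velocities are continuous, piecewise quadratic, and zero outside $\Omega_h$. The discrete pressures are continuous and piecewise linear on $\Omega_h$. We make the usual assumptions.

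(H1) Each simplex has diameter at most $h$ and contains a ball of radius $ch$.

(H2) The boundary vertices lie on $\Gamma$, and $\operatorname{dist}(x,\Gamma)\le Ch^2$ on $\Sigma_h=\Omega\setminus\Omega_h$.

(H3) The discrete inf-sup condition holds on $\Omega_h$, uniformly in $h$.

Let $S_h$ be the discrete counterpart of $S$. The discrete state equation of [5] is then

$$y_h=S_h\big(f+Mu-B(y_h)\big).$$

By (H2), $\|v\|_{L^2(\Sigma_h)}\le Ch\|v\|_1$. With this bound, the standard mixed theory [10, Chapter II] gives

$$(2.3)\qquad \|S_hr\|_1\le C\|r\|_{-1},\qquad \|(S-S_h)r\|+h\|(S-S_h)r\|_1\le Ch^2\|r\|.$$

The leading part of the error is described by the form

$$[y,\psi]_h=\frac{\nu}{h^2}\int_{\Sigma_h}\nabla y:\nabla\psi .$$

It is bounded, uniformly in $h$, both for the $H^2$ norm and for the $C^1$ norm near $\Gamma$.

LEMMA 2.1. (a) *If $g\in C^\infty(\bar\Omega;\mathbb R^d)$, then for all $r\in L^2$*

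$$\big|(g,(S-S_h)r)-h^2[Sr,Sg]_h\big|\le C_g\,h^{5/2}\|r\|.$$

(b) *If $\psi$ is $C^1$ near $\Gamma$ and $\nabla\psi\not\equiv0$ on $\Gamma$, then $\liminf_{h\to0}[\psi,\psi]_h>0$.*

*Proof.* (a) Let $y=Sr$ and $\psi=Sg$, with pressures $p$ and $\pi$, and let $y_h=S_hr$, $\psi_h=S_hg$. Take the quadratic interpolant of $\psi$ and replace its nodal values on $\partial\Omega_h$, which are $O(h^2)$, by zero. This changes its gradient by $O(h)$ on a set of measure $O(h)$. Hence (H3) gives $\|\nabla(\psi-\psi_h)\|_{L^2(\Omega_h)}\le Ch^{3/2}$. The equations yield

$$(g,y-y_h)=\nu\big(\nabla(\psi-\psi_h),\nabla(y-y_h)\big)+(p,\operatorname{div}\psi_h)+(\pi,\operatorname{div}y_h).$$

In the first term, $\Sigma_h$ contributes $h^2[y,\psi]_h$ and $\Omega_h$ contributes $O(h^{5/2})\|r\|$. The other two terms are $O(h^{5/2})\|r\|$, because we may subtract piecewise linear approximations from $p$ and $\pi$.

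(b) There is $R_*$ such that, for every $\xi\in\Gamma$, the domain lies in the ball $B(x_*,R_*)$ tangent to $\Gamma$ at $\xi$. Let $x$ be close to $\xi$ on the inner normal. If $x=\sum\lambda_iv_i$ lies in a simplex with vertices $v_i$, then

$$\sum\lambda_i|x-v_i|^2=\sum\lambda_i|v_i-x_*|^2-|x-x_*|^2\le2R_*|x-\xi|.$$

Thus, if $\xi$ is at distance at least $2\theta h$ from all vertices, the open normal segment of length $\theta^2h^2/(2R_*)$ at $\xi$ lies in $\Sigma_h$. By (H1), the other points of $\Gamma$ have surface measure $O(\theta^{d-1})$. It suffices to fix $\theta$ small. □

## 3. Analysis of the state equation.

In this section we construct a turning point. We may take $\nu=1$, since the general case follows on multiplying the flow by $\nu$.

### 3.1. A relaxed linearized equation.

Let $\mathbb A$ be the space of linear maps from $\mathbb R^d$ to the symmetric matrices. Put $T\sigma=-S(\operatorname{div}\sigma)$. For $A\in L^\infty(\Omega;\mathbb A)$, the operator $K_Az=T(Az)$ is compact on $H$. The linearized Navier–Stokes equation at $y$ is $z=K_Az$ with $Az=y\odot z$. We first allow an arbitrary $A$.

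A *null vector* of $A$ is a solution of $z=K_Az$. An *adjoint null vector* is a field $\psi\in V$ with $(\nabla w,\nabla\psi)=(Aw,\nabla\psi)$ for all $w\in V$. The two spaces have the same finite dimension. The equation $z-K_Az=T\sigma$ is solvable if and only if $(\sigma,\nabla\psi)=0$ for all adjoint null vectors.

We call $A$ *granular* if it is smooth and supported in finitely many disjoint closed balls in $\Omega$, with radii less than $1/\|A\|_{L^\infty}$. The complement $O$ of these balls in $\Omega$ is connected. Null vectors and adjoint null vectors are Stokes flows in $O$, hence analytic there. If one of them vanishes in $O$, it vanishes everywhere: test its equation with itself and use Poincaré's inequality in each ball. In particular, a nonzero adjoint null vector has $D\psi\not\equiv0$ in $O$, since a rigid motion vanishing on $\Gamma$ is zero.

LEMMA 3.1. *There is a granular $A$ with a null vector $\varphi$ such that $\operatorname{curl}B(\varphi)\not\equiv0$ in $O$.*

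*Proof.* Let $E$ be an invertible, symmetric, trace-free matrix, and let $r=|x|$. Choose a smooth function $a(r)$ with $(r^da)'>0$ for $r>0$, equal to $1$ for $r\le1$ and to $c_1r^{-d}-c_2r^{-d-2}$ for $r\ge2$, where $c_1,c_2>0$. The field

$$\varphi_0=\Big(a+\frac{ra'}d\Big)Ex-\frac{a'}{dr}(x\cdot Ex)\,x$$

is divergence free. Its radial and tangential parts are positive multiples of those of $Ex$, so it vanishes only at the origin. It is a Stokes flow for $r<1$. It is also one for $r>2$, where it combines $(x\cdot Ex)x\,r^{-d-2}$ with the gradient of a harmonic function. The leading term of $B(\varphi_0)$ at infinity is $(1-d)c_1^2(x\cdot Ex)^2x\,r^{-2d-4}$, whose curl is not zero.

Extend the exterior pressure by a radial cutoff. The resulting force is supported in $1\le r\le2$ and has the form $b_1(r)Ex+b_2(r)(x\cdot Ex)x$, so it is orthogonal to the rigid motions. It therefore equals $-\operatorname{div}\sigma_0$, with $\sigma_0$ smooth, symmetric, and supported in $1/2<r<3$. Indeed, write it as $-\operatorname{div}G$ with $G$ supported there. The skew part of $G$ has mean zero, so it equals $\partial_kH_{ijk}$ with $H$ supported there and skew in $i,j$. Now take $(\sigma_0)_{ij}=G_{ij}-\partial_k(H_{ijk}-H_{ikj}-H_{jki})$.

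Fix $x_0\in\Omega$ and put $\sigma(x)=\sigma_0((x-x_0)/\lambda)$. Then $T\sigma$ differs from $\lambda\varphi_0((x-x_0)/\lambda)$ by a Stokes flow with boundary values $O(\lambda^d)$. Hence $\lambda^{-1}(T\sigma)(x_0+\lambda\,\cdot)\to\varphi_0$ in $C^2_{\rm loc}$. For small $\lambda$, it follows that $T\sigma\ne0$ on $\operatorname{supp}\sigma$ and that $\operatorname{curl}B(T\sigma)\neq0$ at some point $x_*\notin\operatorname{supp}\sigma$.

Finally, let $\kappa$ be smooth, $\mathbb Z^d$-periodic, of mean one, and supported in the balls of radius $1/4$ about the lattice points. Put $\sigma_\varepsilon=\kappa(x/\varepsilon)\sigma$ and $\varphi=T\sigma_\varepsilon$. As $\varepsilon\to0$, we have $\varphi\to T\sigma$ weakly in $W^{1,p}$ for every $p<\infty$, hence uniformly, and in $C^2$ near $x_*$. The coefficient

$$Az=\sigma_\varepsilon\,\frac{\varphi\cdot z}{|\varphi|^2}$$

is thus bounded independently of $\varepsilon$. It has the required properties for small $\varepsilon$. □

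LEMMA 3.2. *There is $A\in C_c^\infty(\Omega;\mathbb A)$ whose null space is spanned by $\varphi$, and which has an adjoint null vector $\psi$ with*

$$\int_\Omega\varphi\cdot D\psi\,\varphi>0,\qquad\nabla\psi\not\equiv0\ \text{ on }\Gamma.$$

*Proof.* Consider the granular coefficients that have $\varphi$ as a null vector and whose balls include those of Lemma 3.1. Choose one, $A$, whose null space has minimal dimension. Let $\psi\neq0$ be an adjoint null vector. Let $U\Subset O$ be a small ball such that $\varphi$ and $D\psi$ do not vanish on $\bar U$, and set

$$\mathcal N=\{A'\in C_c^\infty(U;\mathbb A)\mid T(A'\varphi)=0\}.$$

For $A'\in\mathcal N$ small in $L^\infty$, the coefficient $A+A'$ belongs to the same class. Its null space has the same dimension, by minimality and upper semicontinuity.

(i) Let $r\in H^1$ be divergence free and analytic in $O$. Suppose that $z-K_{A+A'}z=r$ has a solution in $H^1$ for every small $A'\in\mathcal N$. We claim that every solution $z$ for $A'=0$ is a constant multiple of $\varphi$ in $O$.

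Since the nullity is constant, $z$ and $\psi$ extend to solutions $z_s$ and adjoint null vectors $\psi_s$ for $A+sA'$ that depend smoothly on $s$. Differentiating the equation gives $(A'z,D\psi)=0$. Using all $A'$ with $A'\varphi=0$, we see that $z$ is parallel to $\varphi$ in $U$. The same argument applies at $A+sA'$ for small $s$, because $\psi_s\to\psi$ in $C^1$. Hence $z_s=m_s\varphi$ in $U$, and $\varphi\cdot\nabla m_s=0$ since both fields are divergence free.

Fix $x_*\in U$ and an analytic flow box $U'\subset U$ of $\varphi$ around $x_*$. Let $\tau\in C_c^\infty(U')$ be symmetric with $\operatorname{div}\tau=0$, and take $A'z=\tau\,(\varphi\cdot z)/|\varphi|^2$. The function $m_s$ is analytic off $\operatorname{supp}\tau$ and constant along streamlines, so it is analytic in all of $U'$. There we have

$$-\Delta(z_s-r)+\nabla p_s=-s\,\tau\nabla m_s .$$

For $s\ne0$, the curl of $\tau\nabla m_s$ is therefore analytic and compactly supported, hence zero. Letting $s\to0$ gives $\operatorname{curl}(\tau\nabla m_0)=0$.

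For orthonormal vectors $a,b$, choose

$$\tau=\partial_b^2\zeta\;a\otimes a-\partial_a\partial_b\zeta\;a\odot b+\partial_a^2\zeta\;b\otimes b,$$

where $\zeta\in C_c^\infty(U')$ equals $(b\cdot(x-x_*))^3/6$ near $x_*$. Evaluating the curl at $x_*$ gives $a\cdot\nabla m_0(x_*)=0$. Thus $m_0$ is constant in $U$, and the claim follows by analyticity.

(ii) We apply the claim three times. With $r=0$, it shows that the null space is spanned by $\varphi$.

Next take $r=T(\varphi\otimes\varphi)$. The conclusion of the claim would make $r$ a Stokes flow in $O$, contrary to Lemma 3.1. So the equation is unsolvable for some small $A'$. For that coefficient, $\int\varphi\cdot D\psi\,\varphi\ne0$. We replace $A$ by it, choose the sign of $\psi$ to make the integral positive, and choose a new ball $U$. Positivity persists under small perturbations.

Finally, let $r$ be a Stokes flow in $\Omega$ with smooth, tangential, nonzero boundary values. If $\nabla\psi=0$ on $\Gamma$, Green's formula gives $(Ar,\nabla\psi)=(r,-\Delta\psi+\nabla\pi)=0$. Then $(I-K_A)(z-r)=T(Ar)$ is solvable. The solution $z$ equals $r$ on $\Gamma$, so it is not a multiple of $\varphi$ in $O$. By the claim, $\nabla\psi$ cannot vanish on $\Gamma$ for all small $A'$. □

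### 3.2. Realization by oscillating flows.

For a finite sum $\sigma(\xi)=\sum_k\sigma_ke^{ik\cdot\xi}$ with symmetric coefficients and frequencies $k\in\mathbb R^d$, set

$$\langle\sigma\rangle=\sigma_0,\qquad T_0\sigma=-i\sum_{k\ne0}|k|^{-2}P_k\sigma_kk\;e^{ik\cdot\xi}.$$

Let $\Theta(x,\xi)$ be a real $\mathbb A$-valued finite sum of this kind, with coefficients in $C_c^\infty(\Omega)$. Define matrix fields $W_j(x,\xi)$ by $W_0=I$ and $W_{j+1}z=T_0(\Theta W_jz)$ for $z\in\mathbb R^d$.

LEMMA 3.3. *Let $n\in\{2,3\}$. Suppose that $\langle\Theta W_j\rangle=0$ for $j\le n-2$, and put $A^\sharp=\langle\Theta W_{n-1}\rangle$. Let $A^0$ be bounded, and let*

$$A^\delta=A^0+\delta^{1/n-1}\Theta(x,x/\delta)+o(1)\ \text{ in }L^\infty,\qquad W^\delta=\sum_{j=0}^n\delta^{j/n}W_j(x,x/\delta).$$

*Then $W^\delta\to I$ uniformly, multiplication by $W^\delta$ is an isomorphism of $H$ for small $\delta$, and*

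$$(I-K_{A^\delta})W^\delta\to I-K_{A^0+A^\sharp}\quad\text{in }\mathcal L(H).$$

*The convergence is uniform if the data depend smoothly on a parameter in a compact interval and the $o(1)$ term is uniform.*

*Proof.* Only the convergence of the operators needs proof. Let $k\ne0$ and $\mathsf e=e^{ik\cdot x/\delta}$. For symmetric $\sigma\in H_0^1$, put $v=-i\delta|k|^{-2}P_k\sigma k\,\mathsf e$. We show that

$$(3.1)\qquad\|T(\sigma\mathsf e)-v\|_1\le C\delta\|\sigma\|_1.$$

We have $\|\operatorname{div}v\|\le C\delta\|\sigma\|_1$. Up to a multiple of the identity and an $L^2$ error of the same size, $\nabla v-\sigma\mathsf e$ equals $G\mathsf e$, where

$$G=|k|^{-2}(P_k\sigma k)\otimes k-\sigma+|k|^{-2}(k\cdot\sigma k)I.$$

Since $Gk=0$, we can write $G_{ij}\mathsf e=-i\delta|k|^{-2}(G_{ij}k_l-G_{il}k_j)\partial_l\mathsf e$. The bracket is skew in $j,l$. One integration by parts therefore gives $|(G\mathsf e,\nabla w)|\le C\delta\|\sigma\|_1\|w\|_1$ for $w\in H$. Stability of the Stokes problem proves (3.1).

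Applying (3.1) to each frequency, we obtain for $j\le n-1$, in $H$,

$$\delta^{(j+1)/n-1}T(\Theta W_jz)=\delta^{(j+1)/n}W_{j+1}z+\delta^{(j+1)/n-1}T(\langle\Theta W_j\rangle z)+O(\delta^{1/n}\|z\|_1).$$

For $j=n$ the left side is $O(\delta^{1/n}\|z\|_1)$. Summing over $j$ gives

$$K_{A^\delta}W^\delta z=W^\delta z-z+K_{A^0+A^\sharp}z+o(1)\|z\|_1.\qquad\square$$

THEOREM 3.4. *There are $\bar y,\varphi,\psi\in V\cap C^\infty(\bar\Omega)$ such that $\varphi$ spans the kernel of $I+SB'(\bar y)$, $\psi+SB'(\bar y)^*\psi=0$, and*

$$(3.2)\qquad\int_\Omega\varphi\cdot D\psi\,\varphi>0,\qquad\limsup_{h\to0}\,[\bar y,\psi]_h<0.$$

*Proof.* (i) *Effective coefficients.* We compute $A^\sharp$ when $\Theta z=Y\odot z$. Multiples of the identity may be discarded, because $T$ annihilates them.

First let $k_1+k_2+k_3=0$, with the $k_j$ spanning a plane. Let $\perp$ denote rotation by a right angle in that plane, and take

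$$Y=2\sum_ja_j(x)\,k_j^\perp\cos(k_j\cdot\xi).$$

Write $k^*=k/|k|^2$. The coefficient of $W_1z$ at frequency $k$ is $-i(z\cdot k^*)Y_k$. Hence $\langle\Theta W_1\rangle=0$, by the symmetry $k\mapsto-k$. The coefficient of $W_2z$ at frequency $-k_3$ is

$$a_1a_2\,(k_1^\perp\cdot k_2)\,\frac{|k_2|^2-|k_1|^2}{|k_3|^4}\,\big(z\cdot(k_1^*+k_2^*)\big)\,k_3^\perp .$$

Lemma 3.3 thus applies with $n=3$ and

$$(3.3)\qquad A^\sharp z=4a_1a_2a_3\,(k_1^\perp\cdot k_2)\sum_{\rm cyclic}\frac{|k_2|^2-|k_1|^2}{|k_3|^4}\,\big(z\cdot(k_1^*+k_2^*)\big)\,k_3^\perp\otimes k_3^\perp.$$

For $d=3$ and $k_1=e_1$, $k_2=e_2$, the sum is $\frac12(z_2-z_1)(I-e_3\otimes e_3)$. For $d=2$ and $k_1=(1,2)$, $k_2=(1,-2)$, it is $\frac1{250}(32z_2I-12\,e_2\odot z)$. In both cases we can take $A^\delta z=y^\delta\odot z$ with the divergence-free field

$$y^\delta=2\delta^{1/3}\sum_j\nabla^\perp\big(a_j\sin(k_j\cdot x/\delta)\big)=\delta^{-2/3}Y(x,x/\delta)+O(\delta^{1/3}).$$

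For $d=2$ we also use $Y=a_1e_1\cos\xi_1+a_2e_2\sin\xi_1$, which is not divergence free. Here $W_1z=(a_1z_2\sin\xi_1-a_2z_1\cos\xi_1)e_2$, and Lemma 3.3 applies with $n=2$ and

$$(3.4)\qquad A^\sharp z=a_1a_2\big(2z_2\,e_2\otimes e_2-\tfrac12\,e_2\odot z\big).$$

These building blocks may be rotated. They may also be added. If the frequencies of the $j$th block are multiplied by $10^j$, no mixed pair or triple of frequencies sums to zero. The effective coefficients then add, each multiplied by a nonzero constant. The product of the amplitudes in each block can be any function in $C_c^\infty(\Omega)$.

Modulo multiples of the identity, the maps $z\mapsto(b\cdot z)\,a\otimes a$ with $a\perp b$ span $\mathbb A$. Indeed, a functional annihilating them corresponds to a harmonic, homogeneous quadratic vector polynomial in $a$ that is parallel to $a$. Such a polynomial has the form $(\ell\cdot a)a$, and its Laplacian is $2\ell$, so it is zero.

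Consequently, for $d=3$, every $A\in C_c^\infty(\Omega;\mathbb A)$ is a limit, in the sense of Lemma 3.3, of coefficients $z\mapsto y\odot z$ with $y\in V\cap C_c^\infty$. For $d=2$ we need two steps. By (3.4), with $A^0$ cancelling its last term, $A$ is a limit of coefficients $z\mapsto v\odot z$ with $v\in C_c^\infty$. By (3.3), each of these is a limit of coefficients with divergence-free $v$.

(ii) *Passage to the limit.* Take $A,\varphi,\psi$ from Lemma 3.2, and $\chi\in C_c^\infty$ with $(\chi,\psi)=1$. For a coefficient $A'$, define on $H\times\mathbb R$

$$\mathcal B_{A'}(z,\gamma)=\big(z-K_{A'}z+\gamma S\chi,\ (z,\varphi)\big).$$

The operator $\mathcal B_A$ is injective, hence invertible. Whenever $\mathcal B_{A'}$ is invertible, put $(\varphi',\gamma')=\mathcal B_{A'}^{-1}(0,1)$. Define $\psi'\in V$ by letting $\langle r,\psi'\rangle$ be the second component of $\mathcal B_{A'}^{-1}(Sr,0)$. If $\gamma'=0$, then $\varphi'$ spans the null space of $A'$, and $\psi'$ is an adjoint null vector with $(\chi,\psi')=1$.

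Consider a smooth path $A_s$, $|s|\le s_0$, supported in a fixed compact subset of $\Omega$. Call it *good* if all $\mathcal B_{A_s}$ are invertible, $\gamma_s$ has opposite signs at the endpoints, and at every zero of $\gamma_s$

$$(3.5)\qquad\int_\Omega\varphi_s\cdot D\psi_s\,\varphi_s>0,\qquad\liminf_{h\to0}\,[\psi,\psi_s]_h>0.$$

Choose $A_1\in C_c^\infty$ with $(A_1\varphi,\nabla\psi)\ne0$. Along $A+sA_1$ we have $d\gamma_s/ds\ne0$ at $s=0$. By Lemma 2.1(b), this path is good for small $s_0$.

If $A_s^\delta$ approximates a good path as in Lemma 3.3, then $\mathcal B_{A_s^\delta}\circ(W^\delta,1)\to\mathcal B_{A_s}$ in norm. Therefore $\gamma_s^\delta\to\gamma_s$, $\varphi_s^\delta\to\varphi_s$ in $L^4$, and $\psi_s^\delta\to\psi_s$ in $V$, uniformly in $s$. Zeros of $\gamma_s^\delta$ accumulate only at zeros of $\gamma_s$. At these zeros the adjoint null vectors are Stokes flows in a fixed neighborhood of $\Gamma$, so they converge in $C^1$ near $\Gamma$. Hence $A_s^\delta$ is good for small $\delta$.

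By (i), there is thus a good path $A_sz=y_s\odot z$ with $y_s\in V\cap C_c^\infty$. Replace $y_s$ by $y_s-\varepsilon\psi$. For small $\varepsilon>0$, the function $\gamma_s$ still has a zero, and (3.5) holds there, because the adjoint null vectors converge in $H^2$ as $\varepsilon\to0$. At this zero, $\bar y=y_s-\varepsilon\psi$ satisfies $[\bar y,\psi_s]_h=-\varepsilon[\psi,\psi_s]_h$ for small $h$. The triple $(\bar y,\varphi_s,\psi_s)$ is smooth by elliptic regularity and satisfies (3.2). □

## 4. Numerical approximation of a singular solution.

Take $\bar y,\varphi,\psi$ from Theorem 3.4, with $\|\varphi\|=1$, and $\chi\in C_c^\infty$ with $(\chi,\psi)=1$. We set

$$f=-\nu\Delta\bar y+B(\bar y),\qquad y_d=\bar y.$$

We shall see that discretization moves the turning point so that the solution $\bar y$ disappears. We then choose $M$ so that small controls can move it back, but only by an extremely small amount.

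### 4.1. Reduction to a scalar equation.

For $t\in\mathbb R$ and an additional force $w$, consider the system

$$(4.1)\qquad y=S\big(f+w-G\chi-B(y)\big),\qquad(y-\bar y,\varphi)=t,$$

with unknowns $y$ and $G\in\mathbb R$. By the implicit function theorem, it has a locally unique solution near $(\bar y,0)$. This solution is a smooth function of $(t,w)$, both from $\mathbb R\times H^{-1}$ to $V\times\mathbb R$ and from $\mathbb R\times L^2$ to $H^2\times\mathbb R$. It solves the Navier–Stokes equations with force $f+w$ when $G(t,w)=0$.

Write $z=y-\bar y=t\varphi+Zw+O(t^2+\|w\|_{-1}^2)$, with $Z$ linear. Testing (4.1) with $\psi$ and using (2.1) gives

$$G(t,w)=\langle w,\psi\rangle+\int_\Omega z\cdot D\psi\,z.$$

By (3.2), there is $t_0>0$ such that, for $|t|,\|w\|\le t_0$,

$$(4.2)\qquad G(t,w)\ge(w,\psi)+ct^2-C\|w\|_{-1}^2,$$

$$(4.3)\qquad G(0,w)=(w,\psi)+Q(w)+O(\|w\|^3),\qquad Q(w)=\int_\Omega Zw\cdot D\psi\,Zw.$$

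LEMMA 4.1. *After decreasing $t_0$, there are $R_0,c,C>0$ with the following property. For small $h$ and $|t|,\|w\|\le t_0$, system (4.1) with $S_h$ in place of $S$ has exactly one solution $(y_h,G_h)$ with $\|y_h-\bar y\|_1+|G_h|\le R_0$. It is continuous in $(t,w)$, and*

$$\|y_h-y\|_1\le Ch,\qquad ch^2\le G_h(t,w)-G(t,w)\le Ch^2.$$

*Proof.* The operator $B'(\bar y)$ is bounded from $H$ to $L^2$. By (2.3), the derivative of the discrete system at $(\bar y,0)$ converges in norm to that of (4.1), and its second derivative is bounded. The contraction principle gives existence, uniqueness, continuity, and a stability estimate in a ball independent of $h$.

Put $r=f+w-G\chi-B(y)$ and $e=y_h-y$. By (2.2) and (2.3), the pair $(S_hr,G)$ solves the discrete system up to a residual $O(h^2)$ in $H\times\mathbb R$. Hence

$$\|e\|+h\|e\|_1+|G_h-G|\le Ch^2.$$

Let $g=-B'(\bar y)^*\psi$, so that $g$ is smooth and $\psi=Sg$. Let $\psi_h=S_hg$. Multiplying the difference of the two systems by $g$ gives

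$$(g,e)=(g,(S_h-S)r)-(G_h-G)(\chi,\psi_h)-\langle B'(y)e+B(e),\psi_h\rangle.$$

We have $\langle B'(y)e,\psi_h-\psi\rangle=O(h^3)$ and $|\langle B(e),\psi_h\rangle|\le C\|e\|_{L^3}\|e\|_1=O(h^{5/2})$. Integration by parts gives

$$\langle B'(y)e,\psi\rangle=-(g,e)+O(\|e\|\,\|y-\bar y\|_1).$$

The terms $(g,e)$ cancel. Since $Sr=y$ and $\|y-\bar y\|_2\le Ct_0$, Lemma 2.1(a) yields

$$G_h-G=h^2\big(-[\bar y,\psi]_h+O(t_0+h^{1/2})\big).$$

The lower bound now follows from (3.2). □

We fix this $t_0$ and define the Lipschitz function

$$\Lambda(w)=\min_{|t|\le t_0}G(t,w),\qquad\|w\|\le t_0.$$

### 4.2. Construction of the control operator.

The linearization of (4.1) is a compact, injective perturbation of the identity on $L^2\times\mathbb R$. Hence $Z=(I+\mathcal K)S$ with $\mathcal K$ compact on $L^2$. Moreover, $S:L^2\to C(\bar\Omega)$ is compact. By duality, $Q$ extends to finite measures and is continuous along weak-$*$ convergent sequences.

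LEMMA 4.2. *There are a cube $\omega\Subset\Omega$, a smooth orthonormal frame $E_1,\dots,E_d$ on $\bar\omega$, finitely many distinct points $x^j\in\omega$, and numbers $c_j\neq0$ such that*

$$E_1\cdot\psi=0,\qquad E_i\cdot\psi>0\ \ (i\ge2)\quad\text{on }\bar\omega,\qquad Q\Big(\sum_jc_jE_1(x^j)\delta_{x^j}\Big)<0.$$

*Proof.* Choose $x_0\in\Omega$ where neither $\psi$ nor $D\psi$ vanishes. The frame exists on a small cube centered at $x_0$. Since $D\psi(x_0)$ is trace free, there is a unit vector $e$ with $e\cdot D\psi(x_0)e<0$ that is neither parallel nor orthogonal to $E_1(x_0)$. For $k=P_eE_1(x_0)$, the vector $P_kE_1(x_0)$ is a nonzero multiple of $e$.

Let $\zeta\not\equiv0$ be a cutoff supported close to $x_0$, and put

$$w_\delta=\frac{\nu|k|^2}{\delta^2}\,\zeta E_1\cos\frac{k\cdot x}\delta,\qquad z_\delta=\zeta P_kE_1\cos\frac{k\cdot x}\delta,\qquad p_\delta=\frac\nu\delta\,\zeta\,(k\cdot E_1)\sin\frac{k\cdot x}\delta .$$

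The residual $-\nu\Delta z_\delta+\nabla p_\delta-w_\delta$ oscillates with amplitude $O(\delta^{-1})$, so it is $O(\delta)$ in the dual of $H^2$. Likewise, $\operatorname{div}z_\delta$ is $O(\delta)$ in the dual of $H^1$. By duality, $\|Sw_\delta-z_\delta\|=O(\delta)$. Since $z_\delta\rightharpoonup0$, we get $\|Zw_\delta-z_\delta\|\to0$, and

$$Q(w_\delta)\to\frac12\int\zeta^2\,P_kE_1\cdot D\psi\,P_kE_1<0.$$

Fix $\delta$ small and approximate $w_\delta$ by Riemann sums of Dirac masses. □

For a field $M$ of orthogonal matrices and $0<\gamma\le t_0$, set

$$m(\gamma)=\inf\{\Lambda(Mu)\mid u\in U_{ad},\ \|u\|\le\gamma\}.$$

This function is nonpositive and nonincreasing. Since $U_{ad}$ is bounded in $L^\infty$, it is Lipschitz with respect to $M\in L^2$, uniformly in $\gamma$.

LEMMA 4.3. *Let $\beta\in(0,\infty)$, and let $\vartheta:(0,\infty)\to(0,\infty)$ be nondecreasing. There are $\gamma_0\in(0,t_0]$ and a Lipschitz map $M:\bar\omega\to O(d)$ such that $M^T\psi\ge0$ componentwise and*

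$$-\vartheta(\gamma)\le m(\gamma)<0\qquad\text{for }0<\gamma\le\gamma_0.$$

*Proof.* (i) Let $\rho_0(x)=\min_j|x-x^j|$. Fix $r_0$ so that the balls $B(x^j,2r_0)$ are disjoint and contained in $\omega$. We consider $2$-Lipschitz functions $\rho$ with $0\le\rho\le\rho_0$ and $\rho=\rho_0$ where $\rho_0\ge r_0$.

On $B(x^j,r_0)$, put $\theta=\pi\rho/(4r_0)$ if $c_j>0$, and $\theta=\pi/2-\pi\rho/(4r_0)$ if $c_j<0$. Elsewhere put $\theta=\pi/4$. Let $M_\rho$ have the columns

$$\cos\theta\,E_1+\sin\theta\,E_2,\qquad-\sin\theta\,E_1+\cos\theta\,E_2,\qquad\text{and }E_3\text{ if }d=3,$$

and let $m_\rho$ be the corresponding function $m$. Every component of $M_\rho^T\psi$ is at least $c\rho$.

Suppose that $\rho\ge\lambda\rho_0$ for some $\lambda>0$. For $u\in U_{ad}$, the $L^\infty$ bound gives

$$(M_\rho u,\psi)\ge c\lambda\|u\|_{L^1}^{1+1/d},\qquad\|M_\rho u\|_{-1}^2\le C\|u\|_{L^{6/5}}^2\le C\|u\|_{L^1}^{5/3}.$$

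Since $1+1/d<5/3$, (4.2) provides $\gamma(\lambda)\in(0,t_0]$ such that

$$(4.4)\qquad\rho\ge\lambda\rho_0\quad\Longrightarrow\quad m_\rho(\gamma)=0\ \text{ for }\gamma\le\gamma(\lambda).$$

(ii) Put $\gamma_0=\gamma(1)$. We construct decreasing functions $\rho_n$, each bounded below by a positive multiple of $\rho_0$, and numbers $\gamma_n\downarrow0$ and $\kappa_n>0$, such that

$$(4.5)\qquad m_{\rho_n}(\gamma_n)=0,\qquad m_{\rho_n}\ge-(1-2^{-n})\vartheta\ \text{ on }(0,\gamma_0],\qquad m_{\rho_n}(\gamma_i)<-\kappa_i\ \ (i<n).$$

These conditions hold for $n=0$. Given $\rho_n$, let $r<2^{-n-1}r_0$ and

$$\rho^s=\min\{\rho_n,\ s+2(\rho_0-r)_+\},\qquad0\le s\le r.$$

Then $\rho^s=\rho_n$ where $\rho_0\ge2r$, and $\rho^r=\rho_n$ everywhere. Choose $r$ so small that, for all $s$, we have $|m_{\rho^s}-m_{\rho_n}|\le2^{-n-1}\vartheta(\gamma_n)$ and the strict inequalities in (4.5) persist. By Lemma 4.2, we may also require that

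$$w=\sum_j\frac{c_j}{|B(x^j,r)|}\,\chi_{B(x^j,r)}E_1\quad\text{satisfies}\quad Q(w)<0.$$

For $s=0$, one column of $M_{\rho^s}$ equals $\operatorname{sign}(c_j)E_1$ on $B(x^j,r)$. Thus small positive multiples of $w$ are produced by admissible controls. Since $(w,\psi)=0$, (4.3) gives $m_{\rho^s}(\gamma_n)<0$ at $s=0$.

Let $s_*\in(0,r]$ be the first zero of the continuous function $s\mapsto m_{\rho^s}(\gamma_n)$. We have $\rho^s\ge\min\{\rho_n,(s/r)\rho_0\}$. By (4.4), there is $\gamma_{n+1}\le\gamma_n/2$ with $m_{\rho^s}(\gamma_{n+1})=0$ for all $s\ge s_*/2$. After fixing $\gamma_{n+1}$, we choose $s\in(s_*/2,s_*)$ so close to $s_*$ that

$$-\tfrac12\vartheta(\gamma_{n+1})<m_{\rho^s}(\gamma_n)<0.$$

Set $\rho_{n+1}=\rho^s$ and $\kappa_n=-m_{\rho^s}(\gamma_n)/2$. The lower bound in (4.5) for $n+1$ is trivial for $\gamma\le\gamma_{n+1}$. It follows from the last display for $\gamma_{n+1}\le\gamma\le\gamma_n$, and from the choice of $r$ for $\gamma\ge\gamma_n$.

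(iii) The functions $\rho_n$ converge uniformly to a $2$-Lipschitz function $\rho$. Passing to the limit in (4.5) shows that $M=M_\rho$ has the required properties. □

### 4.3. The lower bound.

In the next theorem, the sets $U_{ad,h}\subset U_{ad}$ are closed and convex, and $\operatorname{dist}_{L^2}(u,U_{ad,h})\to0$ for every $u\in U_{ad}$. This includes both control sets used in [5].

THEOREM 4.4. *Under the assumptions of section 2, let $\beta\in(0,\infty)$ and let $\eta(h)>0$ tend to zero as $h\to0$. There are a cube $\omega$, data $f,y_d\in C^\infty(\bar\Omega)$, a Lipschitz map $M:\bar\omega\to O(d)$, and $R>0$ such that the following hold.*

(a) *Problem (P) has a unique global solution $(\bar u,\bar y)$. It satisfies the first order conditions in qualified form, and (1.2) holds for all $(v,z)\ne(0,0)$.*

(b) *For small $h$, problem $(\mathrm P_h^R)$ has solutions. They converge to $(\bar u,\bar y)$ in $L^2\times H^1$, and hence are local solutions of $(\mathrm P_h)$.*

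(c) *For all small $h$, every feasible pair $(u,y_h)$ of $(\mathrm P_h^R)$ satisfies $\|u-\bar u\|\ge\eta(h)$.*

*Proof.* Define

$$\vartheta(\gamma)=\inf\big(\{1\}\cup\{h^3\mid\eta(h)\ge\gamma\}\big).$$

This function is positive and nondecreasing, and $\vartheta(\eta(h))\le h^3$. Take $M$ from Lemma 4.3 and $R=\min\{R_0,t_0\}$.

(a) The feasible pair $(\bar u,\bar y)=(0,y_d)$ is the only zero of $F$. The first order conditions hold with $\bar\Phi=0$, and the left side of (1.2) is $\|z\|^2+N\|v\|^2$.

(b) Let $\gamma$ be small. Choose $u\in U_{ad}$ with $\|u\|\le\gamma$ and $\Lambda(Mu)<0$, and choose $u_h\in U_{ad,h}$ converging to $u$. The function $G(\cdot,Mu)$ takes a negative value, and it is positive at $t_0$ by (4.2). By Lemma 4.1, $G_h(\cdot,Mu_h)$ has a zero $t_h$ for small $h$. Then $G(t_h,Mu_h)<0$, so $|t_h|\le C\gamma$ by (4.2). The corresponding pair is feasible and lies within $C(\gamma+h)$ of $(0,\bar y)$.

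The control set is weakly compact and the states lie in a finite dimensional ball. Hence $(\mathrm P_h^R)$ has solutions $(\bar u_h,\bar y_h)$, and $F(\bar u_h,\bar y_h)\to0$ because $\gamma$ was arbitrary. Thus $\bar u_h\to0$ in $L^2$ and, by interpolation, $\bar y_h\to\bar y$ in $L^3$. It follows that $B(\bar y_h)\to B(\bar y)$ in $H^{-1}$. The discrete equation and (2.3) give convergence in $H^1$.

(c) Suppose that $(u,y_h)$ is feasible and $\|u\|<\eta(h)\le\gamma_0$. Put $t=(y_h-\bar y,\varphi)$. The uniqueness in Lemma 4.1 gives $G_h(t,Mu)=0$. Therefore

$$0\ge G(t,Mu)+ch^2\ge m(\eta(h))+ch^2\ge ch^2-h^3,$$

which is false for small $h$. □

*Remark* 4.5. With $M=M_{\rho_0}$, statement (a) still holds, but $m(\gamma_0)=0$. The proof of (c) then shows that, for small $h$, a fixed $L^2\times H^1$ neighborhood of the solution contains no feasible point of $(\mathrm P_h)$.

## 5. Numerical approximation of a nonsingular solution.

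We now take $M=I$ and construct a problem whose optimal state is zero. We use the control bounds to create almost optimal controls at infinitely many scales.

### 5.1. A degenerate quadratic form.

For $\Phi\in V\cap C^\infty(\bar\Omega)$ and $v\in L^2(\omega;\mathbb R^d)$, set

$$L_\Phi v=-S\big((I+2D\Phi)Sv\big)\big|_\omega,\qquad Q_\Phi(v)=\tfrac12\big(N\|v\|^2-(L_\Phi v,v)\big).$$

The operator $L_\Phi$ is compact and self-adjoint, and it maps $L^2$ continuously into $C(\bar\omega)$.

LEMMA 5.1. *There are a cube $\omega\Subset\Omega$ with edges parallel to the axes and a field $\Phi_0\in V\cap C^\infty(\bar\Omega)$, vanishing near $\bar\omega$, such that the largest eigenvalue of $L_{\Phi_0}$ is simple and equals $N$. A unit eigenfunction $v^0$ satisfies*

$$v^0_2<0<v^0_j\ \ (j\ne2)\quad\text{on }\bar\omega,\qquad\liminf_{h\to0}\,[\Phi_0,Sv^0]_h>0.$$

*Proof.* Let $r$ be a Stokes flow with smooth, tangential, nonzero boundary values. Place the origin at a point of $\Omega$ where $r\ne0$. Choose a unit vector $a$ with $a_2<0<a_j$ for $j\neq2$ and $a\cdot r(0)\ne0$. Write $U_b=S(b\delta_0)$ for $b\in\mathbb R^d$. Green's formula gives $a\cdot r(0)=-\nu\int_\Gamma r\cdot\partial_nU_a$. Hence $\liminf[U_a,U_a]_h>0$ by Lemma 2.1(b).

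For smooth $\Psi\in V$ vanishing near $0$, define a symmetric matrix $\mathsf B(\Psi)$ by

$$b\cdot\mathsf B(\Psi)b=-2\int_\Omega U_b\cdot D\Psi\,U_b.$$

Suppose that $\mathsf C=\sum\lambda_ib_i\otimes b_i$ is orthogonal to $\mathsf B(\Psi)$ for all such $\Psi$ with compact support. Then $\operatorname{curl}\sum\lambda_iB(U_{b_i})=0$ away from $0$. Up to a constant factor and a smooth remainder, $U_b$ is $b/|x|+(b\cdot x)x/|x|^3$ for $d=3$, and $-b\log|x|+(b\cdot x)x/|x|^2$ for $d=2$. The most singular term of the curl is therefore a nonzero constant times

$$\frac{\mathsf Cx\wedge x}{|x|^6}\quad(d=3),\qquad\frac{\mathsf Cx\wedge x}{|x|^4}\log|x|\quad(d=2).$$

So $\mathsf C$ is a multiple of $I$. Consequently, there is a compactly supported $\Psi_1$ with $\mathsf B(\Psi_1)=a\otimes a-I/d$.

Let $\Psi_2\in V$ be smooth, equal to $U_a$ near $\Gamma$, and zero near $0$. Put $\Psi=\Psi_1+\varepsilon\Psi_2$. For small $\varepsilon>0$, the largest eigenvalue $\lambda$ of $\mathsf B(\Psi)$ is positive and simple. Its eigenvector $a'$ has the signs of $a$, and $\liminf[\Psi,U_{a'}]_h>0$.

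Take $\omega=(0,\ell)^d$ and $\Phi_0=s\ell^{-d}\Psi$. The map $x\mapsto S(b\delta_x)$ is continuous into $L^2$. Hence, after rescaling $\omega$ to the unit cube, $L_{\Phi_0}$ converges in $\mathcal L(L^2,C)$ to $v\mapsto s\,\mathsf B(\Psi)\int v$ as $\ell\to0$. For small $\ell$, we can therefore choose $s$ near $N/\lambda$ so that the largest eigenvalue is simple and equals $N$. A suitable multiple $\tilde v$ of the eigenfunction tends to $a'$ uniformly, and $\ell^{-d}S\tilde v\to U_{a'}$ in $C^1$ near $\Gamma$. The lemma follows. □

A unit vector $v$ with $v_1\ge0$ and $Q_{\Phi_0}(v)$ small is close to $v^0$ in $L^2$. Thus there are $\varepsilon_0,c_0,h_0>0$ and a closed $C^2$ ball $\mathcal U$ about $\Phi_0$ with the following property. If $\Phi\in\mathcal U$, $\|v\|=1$, $v_1\ge0$, and $Q_\Phi(v)\le\varepsilon_0$, then

$$(5.1)\qquad\int_\omega v_2<0<\int_\omega v_1,\qquad(L_\Phi v)_2<0\ \text{ on }\bar\omega,\qquad[\Phi,Sv]_h\ge c_0\ \text{ for }h\le h_0.$$

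For $a,b\in[0,\ell]$, let $C(a,b)$ be the cone of all $v$ such that

$$v_j\ge0\ \ (j\ne2),\qquad v_1=0\ \text{ where }x_2<b,\qquad v_2\ge0\ \text{ where }x_1>a.$$

Let $\mu(a,b)$ be the infimum of $Q_\Phi$ over the unit vectors of this cone. Since $L_\Phi$ is compact, we have

$$(5.2)\qquad\|v^k\|=1,\quad v^k\rightharpoonup v,\quad\limsup Q_\Phi(v^k)\le0\quad\Longrightarrow\quad v\ne0,\quad Q_\Phi(v)\le0.$$

It follows that $\mu(a,b)>0$ if and only if $Q_\Phi>0$ on $C(a,b)\setminus\{0\}$, and that this condition is open in $(a,b,\Phi)$. The condition $\mu(a,b)<0$ is also open, by truncation of a negative direction.

By (5.1), $\mu(0,0)>0$ and $\mu(\ell,\ell)>0$ for every $\Phi\in\mathcal U$. Fix $\varepsilon_1>0$ such that $\Phi_1=(1+\varepsilon_1)\Phi_0$ is interior to $\mathcal U$. Then $Q_{\Phi_1}(v^0)=-\frac{\varepsilon_1}2(N+\|Sv^0\|^2)$, so $\mu(\ell,0)<0$ for $\Phi=\Phi_1$.

### 5.2. Construction of the data.

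Let $\zeta\in C_c^\infty(\Omega)$ equal one near $\bar\omega$. For nonnegative $p,q\in C^\infty(\mathbb R)$ with $q\le\beta/2$ on $[0,\ell]$, define

$$\Phi=\Phi_1+(e_1\partial_2-e_2\partial_1)\Big(\zeta\int_0^{x_2}p+N\zeta\int_0^{x_1}q\Big),$$

$$\bar u=q(x_1)e_2,\qquad f=-\chi_\omega\bar u,\qquad y_d=\nu\Delta\Phi.$$

Then $\Phi+N\bar u=p(x_2)e_1$ on $\omega$. We call $v$ *feasible* if $\bar u+v\in U_{ad}$. The force in (1.1) is then $v$. For small $\beta$, the state $y_v$ is unique and nonsingular, with $\|y_v\|_2\le C\|v\|$ and $\|y_v-Sv\|\le C\|v\|^2$.

Let $J$ be the reduced cost and $j(v)=J(\bar u+v)-J(\bar u)$. Testing the state equation with $\Phi$ and using (2.1), we find

$$(5.3)\qquad j(v)=(p,v_1)+\frac N2\|v\|^2+\int_\Omega y_v\cdot\big(\tfrac12I+D\Phi\big)y_v=(p,v_1)+Q_\Phi(v)+O(\|v\|^3),$$

uniformly for $\Phi\in\mathcal U$. As a function of $u\in U_{ad}$, the difference $J(u)-J(\bar u)$ depends continuously on $(p,q)$ in the supremum norm.

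We call $(p,q)$ *stable* if the following three conditions hold.

1. The field $\Phi$ is interior to $\mathcal U$, and $q<\beta/2$ on $[0,\ell]$.
2. Within $[0,\ell]$ we have $\{q>0\}=[0,a)$ and $\{p>0\}=[0,b)$, where $a,b<\ell$ and $\mu(\ell,b)<0$.
3. There is $c>0$ with $j(v)\ge c\|v\|^2$ for all feasible $v$.

By (5.3) and $\mu(0,0)>0$, the pair $(0,0)$ is stable when $\beta$ is small.

LEMMA 5.2. *Let $(p,q)$ be stable, let $\gamma>0$, and let $\vartheta$ be any positive function. Every $C^\infty$ neighborhood of $(p,q)$ contains a stable pair that has a feasible $v$ with $0<\|v\|<\gamma$ and $j(v)<\vartheta(\|v\|)$.*

*Proof.* (i) Let $b_*=\sup\{b'\mid\mu(\ell,b')<0\}$. Then $b<b_*<\ell$, and $Q_\Phi\ge0$ on $C(\ell,b_*)$. Choose $a'\in(a,\ell)$ with $\mu(a',b)<0$.

We claim that $\mu(a',b_*)>0$. Otherwise some unit vector $v\in C(a',b_*)$ has $Q_\Phi(v)=0$, and so minimizes $Q_\Phi$ on $C(\ell,b_*)$. In that cone the second component is unconstrained. Hence $Nv_2=(L_\Phi v)_2<0$ throughout $\omega$, by (5.1). This contradicts $v_2\ge0$ for $x_1>a'$.

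We can therefore choose $b'\in(b,b_*)$ such that

$$(5.4)\qquad\mu(a',b)<0,\qquad\mu(\ell,b')<0,\qquad\mu(a',b')>0.$$

Let $p_1,q_1\ge0$ be smooth and positive exactly on $(-\infty,b')$ and $(-\infty,a')$, respectively. Write $j_{\varepsilon,s}$ for the function $j$ of the pair $(p+sp_1,\ q+\varepsilon q_1)$. We restrict $\varepsilon,s\ge0$ to values so small that condition 1 and (5.4) persist. By condition 3, we may also assume that $j_{\varepsilon,s}(v)\le0$ implies $\|v\|<\gamma$.

(ii) If $s>0$, then $j_{\varepsilon,s}(v)\ge c\|v\|^2$ for small feasible $v$, locally uniformly in $(\varepsilon,s)$. Otherwise, normalize a sequence of counterexamples tending to zero. By (5.3), a weak limit $v$ satisfies $(p+sp_1,v_1)=0$, so it lies in $C(a',b')$. Then (5.2) contradicts (5.4).

Suppose that, in addition, $j_{\varepsilon,s}>0$ at all nonzero feasible points. Since $j_{\varepsilon,s}-\frac N2\|\cdot\|^2$ is weakly sequentially continuous, every minimizing sequence then tends strongly to zero. So the quadratic growth is global. By the local uniformity just proved, it persists for nearby $(\varepsilon,s)$.

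(iii) We have $j_{0,s}\ge j-Cs\|\cdot\|^2$, so $j_{0,s_0}$ has global quadratic growth for a small $s_0>0$. By (ii), the same is true of $j_{\varepsilon,s_0}$ for a small $\varepsilon>0$, which we now fix.

On the other hand, $j_{\varepsilon,0}$ takes negative values. Indeed, by (5.4) there are $a''<a'$ and a bounded $v\in C(a'',b)$ with $Q_\Phi(v)<0$. For small $t>0$, the vector $tv$ is feasible, and $j_{\varepsilon,0}(tv)=t^2Q_\Phi(v)+O(t^3)<0$.

Let $\mathcal S$ be the set of $s\in(0,s_0]$ for which $j_{\varepsilon,s}$ is positive at all nonzero feasible points. It is relatively open, it contains $s_0$, and $s_*=\inf\mathcal S$ is positive. Thus $s_*\notin\mathcal S$, while $j_{\varepsilon,s_*}\ge0$ by continuity. Hence $j_{\varepsilon,s_*}(v)=0$ for some feasible $v$ with $0<\|v\|<\gamma$. The feasible set does not depend on $s$. For $s\in\mathcal S$ close to $s_*$, the pair is stable and $j_{\varepsilon,s}(v)<\vartheta(\|v\|)$. □

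### 5.3. The lower bound.

THEOREM 5.3. *Under the assumptions of section 2, let $M=I$ and $U_{ad,h}=U_{ad}$. There are a cube $\omega$ and numbers $R,\beta_0>0$ with the following property. For every $\beta\in(0,\beta_0]$ and every $\eta(h)>0$ tending to zero, there are $f\in L^\infty(\Omega)$ and $y_d\in C^\infty(\bar\Omega)$ such that the following hold.*

(a) *For every $u\in U_{ad}$, equation (1.1) has a unique solution, and this solution is nonsingular.*

(b) *Problem (P) has a unique global solution. Its control $\bar u$, its state, and its adjoint state are smooth.*

(c) *Problem $(\mathrm P_h^R)$ has solutions, and their controls $\bar u_h$ converge to $\bar u$ in $L^2$.*

(d) *There is a sequence $h_n\to0$ along which every such solution satisfies $\|\bar u_{h_n}-\bar u\|\ge\eta(h_n)$.*

*Proof.* (i) Statement (a) holds for small $\beta_0$. For $\gamma>0$, choose a mesh size $h(\gamma)\le\gamma$ with $\eta(h(\gamma))\le\gamma^2$, and put $\vartheta(\gamma)=h(\gamma)^2\gamma^2$.

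Starting from $(0,0)$, apply Lemma 5.2 repeatedly. At stage $n$ we obtain a stable pair and a control $u^n\in U_{ad}$. This control is at a distance $\gamma_n\in(0,1/n)$ from the current optimal control, and its excess cost is less than $\vartheta(\gamma_n)$. We take all later perturbations so small that the pairs converge in $C^\infty$, that $\Phi\in\mathcal U$ in the limit, and that the limit problem satisfies

$$(5.5)\qquad\frac{\gamma_n}2\le\|u^n-\bar u\|\le2\gamma_n,\qquad j(u^n-\bar u)\le2\vartheta(\gamma_n),\qquad\inf_{v\text{ feasible},\ \|v\|\ge1/n}j(v)>0$$

for every $n$. The last inequality gives uniqueness. The optimal state is zero and the adjoint state is $\Phi$, so (b) is proved.

(ii) Choose $R$ small, and then $\beta_0$ small. By the contraction principle, the equation $y^h=S_h(v-B(y^h))$ has exactly one solution with $\|y^h\|_1\le R$ for each feasible $v$. The error $e=y^h-y_v$ satisfies

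$$e=(S_h-S)\big(v-B(y_v)\big)-S_h\big(B(y^h)-B(y_v)\big).$$

Using (2.2), (2.3), and absorption, we obtain successively

$$\|e\|_1\le Ch\|v\|,\qquad\|e\|\le Ch^2\|v\|,\qquad\|e+(S-S_h)v\|\le Ch^2\|v\|^2.$$

Let $j_h(v)=F(\bar u+v,y^h)-J(\bar u)$. Then $j_h(v)-j(v)=(e,y_v-y_d)+\frac12\|e\|^2$. Since $Sy_d=-\Phi$, Lemma 2.1(a) gives

$$(5.6)\qquad j_h(v)=j(v)-h^2[\Phi,Sv]_h+O\big(h^{5/2}\|v\|+h^2\|v\|^2\big).$$

Discrete solutions exist by weak compactness. They converge by (5.5) and (5.6), which proves (c).

(iii) Let $h_n=h(\gamma_n)$ and $v^n=u^n-\bar u$. We have $v^n_1\ge0$, so (5.3) and (5.5) give $Q_\Phi(v^n)\le C\gamma_n^3$. For large $n$, (5.1) therefore applies to $v^n/\|v^n\|$. Together with (5.6), it yields

$$j_{h_n}(v^n)\le-\tfrac14c_0\,h_n^2\gamma_n.$$

On the other hand, $j\ge0$ and (5.6) imply $j_h(v)\ge-Ch^2\|v\|$ for every feasible $v$. Every discrete solution thus satisfies

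$$\|\bar u_{h_n}-\bar u\|\ge\frac{c_0}{4C}\,\gamma_n\ge\gamma_n^2\ge\eta(h_n)$$

for large $n$. This proves (d). □

*Remark* 5.4. A growth condition $J(u)-J(\bar u)\ge c\|u-\bar u\|^k$ near $\bar u$ would give an algebraic rate, by (5.6). For $\eta(h)=1/|\log h|$, the solution in Theorem 5.3 therefore satisfies no such condition, although $J$ is real analytic and $N>0$.
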